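# SAMPLE SIZE VERSUS APPROXIMATION FACTOR IN COUNTING KOLMOGOROV-SMIRNOV CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how accurately the number of clusters among $M$ data sequences can be estimated. Each sequence is drawn from an *unknown* continuous distribution, and distinct distributions are more than $D$ apart in Kolmogorov-Smirnov distance. Suppose that at least $K_0\ge1$ clusters are present, and let $R=M/K_0$. It is shown that the sequence length needed to estimate the number of clusters within a factor $\alpha$, with probability $2/3$, is of order

$$\frac{\log R}{D^2\log^2\alpha}+\frac{\log R}{D\log\alpha},$$

provided that $D\le 1/2$, $2\le\alpha\le R^{1/30}$, and $R$ is at least $(\log M)^8$ and at least a large absolute constant. The lower bound holds for every estimator. The upper bound is attained by the farthest-first initialization of Wang et al., run with threshold $D/3$, which uses neither $\alpha$ nor $K_0$.

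***Index Terms*—** Kolmogorov-Smirnov distance, number of clusters, minimax lower bound, metric entropy, moment matching.

## 1. INTRODUCTION

The number of clusters in a data set can be useful even when the data are too noisy to be clustered correctly. This paper considers the model of Wang, Bucci, Liang, Chen and Varshney [1], in which $M$ sequences of length $n$ come from $K$ unknown continuous distributions whose pairwise Kolmogorov-Smirnov (KS) distances exceed $D$. When $K$ is unknown, their algorithm first estimates it by the farthest-first rule [2, 3], and then merges and updates the clusters. Their bound on the error probability has exponent $D^2/8$ and a prefactor larger than $M^2$, so it is informative only for $n>16D^{-2}\log M$. We ask how far this length can be reduced if only an approximation of $K$ is required.

The analysis in [1] has been extended to composite clusters [4] and to single linkage [5], again for exact recovery of the partition. Lower bounds are also available for exact recovery. In a crowdsourcing model, the sample size must be of the order of the logarithm of the number of objects divided by the squared separation [6]. Nearly tight bounds for a constant number of discrete distributions separated in total variation are given in [7].

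Several works address the number of clusters directly. Donoho [8] showed that components of small weight prevent nontrivial upper confidence bounds on the order of a mixture. Gassiat and Naulet [9] studied exact recovery of the order of a separated Gaussian mixture whose weights are bounded below. In [10], the number of clusters in a stream is approximated with little memory, assuming that the observed points are themselves well separated. We are not aware of an earlier trade-off between sequence length and approximation factor in the model of [1].

This paper makes two contributions. First, the initialization step of [1], with threshold $D/3$, misses $K$ by more than a factor $\alpha\ge2$ with probability at most

$$\Big(\frac{2M}{K}+\alpha\Big)\exp\big(-cn\min\{D^2\log^2\alpha,\ D\log\alpha\}\big),$$

where $c>0$ is an absolute constant. This bound can be small even when $nD^2\ll1$, where a typical sequence is much farther than $D$ from its own distribution. Second, in the parameter range stated in the abstract, no estimator improves the resulting sample size by more than a constant factor. In particular, for $D\le1/2$ and large $M$, counting within a factor of two is in general as costly as exact clustering. If there are at least about $M/(\log M)^8$ clusters, the cost of counting falls to order $D^{-2}\log\log M$, while the cost of clustering remains $D^{-2}\log M$.

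## 2. SYSTEM MODEL

### 2.1. Counting Problem

A *configuration* assigns a continuous distribution on $\mathbb R$ to each of $M$ independent sequences $\mathbf x_1,\dots,\mathbf x_M$. Each sequence consists of $n$ i.i.d. samples from its distribution. Let $p_1,\dots,p_K$ be the distinct distributions that occur. The sequences generated by $p_k$ form cluster $k$, and the cluster sizes are arbitrary. For a known $D\in(0,1)$, every configuration is required to satisfy

$$d_{KS}(p_k,p_{k'})>D\qquad\text{for all }k\ne k'. \tag{1}$$

Here $d_{KS}$ is the supremum distance between cumulative distribution functions (c.d.f.s), and a sequence is identified with its empirical c.d.f.

For an estimator $\tilde K$, possibly randomized, and $\alpha\ge2$, define

$$P_\alpha=P\big(\tilde K\notin[K/\alpha,\ \alpha K]\big).$$

Let $n^*(M,K_0,D,\alpha)$ be the smallest $n$ for which some estimator has $P_\alpha\le1/3$ on every configuration with $K\ge K_0$. The choice $K_0=1$ imposes no restriction on $K$.

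Logarithms are natural unless a base is shown. We write

$$\phi(u)=\min\{u^2,u\},\qquad E_\alpha=\phi(D\log\alpha).$$

The function $\phi$ is increasing on $[0,\infty)$, and $\phi(au)\le a^2\phi(u)$ for $a\ge1$.

### 2.2. Preliminaries of KS Distance

The starting point is the Dvoretzky-Kiefer-Wolfowitz inequality.

**Lemma 2.1.** [11] *If $\mathbf x$ is generated by $p$, then $P(d_{KS}(\mathbf x,p)>\epsilon)\le2\exp(-2n\epsilon^2)$.*

Let $q_0$ be the uniform distribution on $(0,1]$. Applying the c.d.f. of $p_k$ to all samples of cluster $k$ makes them uniform. Almost surely, this preserves the KS distances between the sequences of that cluster, and from each of them to its distribution. It therefore suffices to state the next two lemmas for $q_0$.

For a sequence generated by $q_0$, let $S(u)$ be the number of samples in $(0,u]$. For $I=(a,b]$, put $\nu(I)=S(b)-S(a)$ and

$$\Delta(I)=\sup_{u\in I}\Big|S(u)-S(a)-\nu(I)\frac{u-a}{b-a}\Big|\ \le\ \nu(I).$$

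Given the counts in a family of disjoint intervals, the corresponding values of $\Delta$ are independent. By Lemma 2.1, for $z>0$,

$$P\big(\Delta(I)>z\mid \nu(I)=\nu\big)\le 2e^{-2z^2/\nu}\,1\{\nu>z\}. \tag{2}$$

The first lemma is a small-ball estimate. Its order is classical, see [12]. We prove the finite-sample form needed here.

**Lemma 2.2.** *There is an absolute constant $C_0$ such that, if $\mathbf x$ is generated by $q_0$ and $n\epsilon\ge8$, then*

$$P\big(d_{KS}(\mathbf x,q_0)\le\epsilon\big)\ge\exp\Big(-C_0\Big(1+\frac1{n\epsilon^2}\Big)\Big).$$

*Proof.* Put $h=n\epsilon$, and let $J\ge0$ be the least integer with $n2^{-J}\le h^2/8$. Then $2^J\le1+16/(n\epsilon^2)$. Let $B_j$ be the event that $|S(u)-nu|\le h/2$ at all multiples $u\in[0,1]$ of $2^{-j}$. The event $B_0$ is certain. For $j\le J$, on $B_j$, each cell of this grid contains

$$\nu\le n2^{-j}+h\le 2^{J-j}h^2/4$$

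samples, because $h\le h^2/8$.

Let $j<J$, and condition on grid values that satisfy $B_j$. The counts in the left halves of the cells are independent $\mathrm{Bin}(\nu,1/2)$ variables. The event $B_{j+1}$ requires each of them to lie in a closed interval of length $h$ that contains $\nu/2$. This is certain if $\nu=0$. Otherwise the interval contains at least $\min\{h,\sqrt\nu\}/4$ integers within $\sqrt\nu/2$ of $\nu/2$. By Stirling's formula, each has probability at least a constant times $\nu^{-1/2}$. Each cell thus succeeds with probability at least $a2^{-(J-j)/2}$, for an absolute $a\in(0,1]$, and

$$P(B_J)\ge\prod_{j<J}\big(a2^{-(J-j)/2}\big)^{2^j}\ge(a/2)^{2^J}.$$

Now condition on grid values that satisfy $B_J$. By (2), each cell independently has $\Delta\le h/2$ with probability at least $1-2e^{-2}>1/2$. If all cells do, then $|S(u)-nu|\le h$ everywhere. The required probability is therefore at least $(a/4)^{2^J}$. $\square$

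The next lemma is the main tool for the upper bound. It covers all but a small fraction of a cluster by a few sets of small diameter. The adaptive dyadic partition in its proof follows Birman and Solomyak [13] and the tree encoders of [14]. For Gaussian measures, the corresponding link between entropy and small balls is due to Kuelbs and Li [15].

**Lemma 2.3.** *Let $0<\epsilon\le1$, and let $T\ge2$ be an integer. Some of the sequences in $(0,1]^n$ can be labeled, using at most $e^{5T}$ labels, so that*

1. *two sequences with the same label are within KS distance $3\epsilon$;*
2. *a sequence generated by $q_0$ is unlabeled with probability at most $\exp\big(3T-n\phi(\epsilon T)/40\big)$.*

*Proof.* Put $h=n\epsilon$, and call an interval $I$ *rough* if $\Delta(I)>h$. Starting from $(0,1]$, keep bisecting rough intervals. The bisected intervals form a *tree* $\mathcal T$, meaning a set of dyadic intervals that is closed under taking parents. By the Catalan bound, there are at most $4^T$ trees with exactly $T$ members, and at most $4^T$ trees with fewer.

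*Step 1: the tree is small.* Define $\chi(y)=\min\{y,1\}$ for $0<y\le e^2$ and $\chi(y)=\log y-1$ for $y>e^2$. We claim that for every $y>0$ there is a $t\ge0$ such that, with $\mu=h/y$ and for all $\nu\ge0$,

$$2e^{-2h^2/\nu}1\{\nu>h\}\le2\exp\big(t\nu-\mu(e^t-1)-h\chi(y)\big). \tag{3}$$

For $y\le e^2$, take $t=\chi(y)^2/2$. Then $t\nu+2h^2/\nu\ge2h\chi(y)$ and $\mu(e^t-1)\le2t\mu\le h\chi(y)$. For $y>e^2$, take $t=\log y$. Then $1\{\nu>h\}\le e^{t(\nu-h)}$ and $\mu(e^t-1)\le h$. In both cases (3) follows.

Let $2^J$ be the largest power of two not exceeding $\min\{T/2,1/\epsilon\}$, and put $y_0=\epsilon2^J$. Then $\frac14\min\{\epsilon T,1\}\le y_0\le1$. For every integer $d\ge0$,

$$\chi(y_02^d)\ge y_0(d+1)/5. \tag{4}$$

Indeed, if $y=y_02^d\le1$, this follows from $2^d\ge d+1$. If $y>1$, then

$$y_0(d+1)=y_0\log_2y+y_0\log_2(2/y_0)\le\log_2y+2\le5\max\{1,\log y-1\}=5\chi(y).$$

If $|\mathcal T|\ge T$, then $\mathcal T$ contains a tree with exactly $T$ members. Fix a candidate $\mathcal U$ for this tree. Let $I_1,\dots,I_l$ be the minimal members of $\mathcal U$ that have length at most $2^{-J}$, and write $|I_i|=2^{-J-d_i}$. These intervals are disjoint. Fewer than $2^J\le T/2$ members of $\mathcal U$ are longer than $2^{-J}$. Each remaining member contains some $I_i$, and exactly $d_i+1$ of them contain a given $I_i$. Hence $\sum_i(d_i+1)\ge T/2$.

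Apply (3) to $I_i$ with $y=y_02^{d_i}$, so that $\mu=n|I_i|$, and let $t_i$ be the resulting value of $t$. The counts are multinomial, so

$$\mathbb E\exp\Big(\sum_it_i\nu(I_i)\Big)=\Big(1+\sum_i|I_i|(e^{t_i}-1)\Big)^n\le\exp\Big(\sum_in|I_i|(e^{t_i}-1)\Big).$$

Together with (2)–(4), this shows that all the $I_i$ are rough with probability at most $2^T\exp(-hy_0T/10)$. Summing over $\mathcal U$ gives

$$P(|\mathcal T|\ge T)\le8^T\exp\big(-n\phi(\epsilon T)/40\big). \tag{5}$$

*Step 2: the increments are small.* A tree with fewer than $T$ members determines a partition $\pi$ of $(0,1]$ into at most $T$ intervals. For a fixed $\pi$, the sum $\sum_{I\in\pi}\big|\nu(I)-n|I|\big|$ is twice the largest excess of the count over its mean among the at most $2^T$ unions of cells. By Hoeffding's inequality and the union bound, all such partitions satisfy

$$\sum_{I\in\pi}\big|\nu(I)-n|I|\big|\le hT, \tag{6}$$

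except with probability $8^T\exp(-n\epsilon^2T^2/2)$.

*Step 3: the labels.* Label a sequence if $|\mathcal T|<T$ and its partition $\pi$ satisfies (6). Since $2\cdot8^T\le e^{3T}$, part 2 follows from Steps 1 and 2.

The label consists of $\pi$ and the integers $v_i=\lfloor(S(u_i)-nu_i)/h\rfloor$, where $0=u_0<u_1<\cdots$ are the endpoints of $\pi$. We have $v_0=0$, and (6) gives $\sum_i|v_i-v_{i-1}|\le2T$. For each $\pi$ there are at most $2^T\binom{3T}{T}\le16^T$ such vectors. Hence there are at most $64^T\le e^{5T}$ labels.

No cell of $\pi$ is rough, so $S$ is within $h$ of its linear interpolation on $\pi$. For two sequences with the same label, the interpolations differ by at most $h$. This proves part 1. $\square$

Conversely, many separated distributions lie close to $q_0$ in likelihood. The first construction below is the usual zigzag packing of Kolmogorov and Tikhomirov [16].

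**Lemma 2.4.** *Let $D\le1/2$, and let $N\ge2$ be an integer. There are densities $q_1,\dots,q_N$ on $(0,1]$ such that $q_0,q_1,\dots,q_N$ have pairwise KS distances larger than $D$ and*

$$\log\int q_j^2\le200\,\phi(D\log N)\qquad\text{for all }j.$$

*Proof.* Suppose first that $D\log N\le1/9$. Put $k=\lceil\log_2N\rceil\le3\log N$ and $a=3kD\le1$. Divide $(0,1]$ into $k$ equal cells. In each cell, let the density be $1+a$ on one half and $1-a$ on the other. This gives $2^k\ge N$ densities. Each is at distance $a/(2k)=3D/2$ from $q_0$, and any two are at distance $3D$. Moreover, $\log\int q_j^2\le a^2\le81(D\log N)^2$.

Suppose next that $D\log N>1/9$. Put $k=\lfloor1/(2D)\rfloor\ge1/(4D)$ and $b=\lceil N^{1/k}\rceil$. Divide $(0,1]$ into $k$ equal cells, and divide the left third of each cell into $b$ equal slots. Choose one slot in each cell and spread mass $1/k$ uniformly over it. This gives $b^k\ge N$ densities. Any two are at distance $1/k\ge2D$, and each is at distance at least $2/(3k)>D$ from $q_0$. Finally, $\int q_j^2=3b\le6N^{1/k}$, so

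$$\log\int q_j^2\le\log6+4D\log N\le21D\log N\le189\,\phi(D\log N).\qquad\square$$

### 2.3. Preliminaries of Moment Matching

Priors with matching moments are a standard tool in lower bounds for support size estimation [17, 18]. We use the following explicit pair.

**Lemma 2.5.** *For every integer $r\ge1$ and $0<\eta\le1/2$, there are random variables $V_0\in[0,r^2]$ and $V_1\in[\eta,r^2]$ with the same first $r$ moments and with $P(V_0\ne0)\le7\eta$.*

*Proof.* On the $r+2$ nodes $0,\eta,1^2,2^2,\dots,r^2$, place the weights $w_z=\prod_{z'\ne z}(z-z')^{-1}$. These are the coefficients of a divided difference of order $r+1$, so $\sum_zw_zz^l=0$ for $0\le l\le r$. In particular, the positive and negative parts have the same mass. This mass is at least $|w_0|=1/(\eta\,(r!)^2)$.

The signs alternate, so $0$ and $\eta$ belong to different parts. Let the law of $V_0$ be the normalized part containing $0$, and let the law of $V_1$ be the other normalized part. Their first $r$ moments agree. For $1\le i\le r$,

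$$|w_{i^2}|=\frac{2}{(i^2-\eta)(r-i)!\,(r+i)!}\le\frac4{i^2(r!)^2}.$$

Hence $P(V_0\neq0)\le4\eta\sum_ii^{-2}\le7\eta$. $\square$

## 3. UPPER BOUND ON THE SAMPLE SIZE

The estimator is given in Algorithm 1. It is the center initialization of [1, Algorithm 3], supplied with the valid separation bound $2D/3$ in place of $D$. No merge or update steps are performed. The analysis uses only two properties of the output: the centers are more than $D/3$ apart, and every sequence is within $D/3$ of a center.

**Algorithm 1** KS-based counting

> **Input:** $\{\mathbf x_j\}_{j=1}^M$ and $D$.
> **Output:** Estimate $\hat K$.
> Let $\mathcal C$ consist of one arbitrary sequence.
> **while** $\max_j\min_{\mathbf c\in\mathcal C}d_{KS}(\mathbf x_j,\mathbf c)>D/3$ **do**
> &emsp;Add a maximizing sequence to $\mathcal C$.
> **end while**
> Return $\hat K=|\mathcal C|$.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, under (1) and for all $n$, $M$ and $\alpha\ge2$, Algorithm 1 satisfies*

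$$P(\hat K>\alpha K)\le\frac{2M}{K}\,e^{-cnE_\alpha},\qquad P(\hat K<K/\alpha)\le\alpha\,e^{-cnE_\alpha}.$$

*Proof.* Put $s=nD^2$. Call a sequence *accurate* if it is within KS distance $D/6$ of its own distribution. The probability $\gamma$ of this event is the same for all sequences, and $1-\gamma\le2e^{-s/18}$ by Lemma 2.1. Each case below gives the claim for all sufficiently small $c$.

*Overestimation.* Suppose first that $\alpha<e^{11}$. A cluster contains at most one accurate center. Thus $\hat K\le K+Z$, where $Z$ is the number of inaccurate sequences. By Markov's inequality,

$$P(\hat K>\alpha K)\le P(Z>K)\le\frac{2M}Ke^{-s/18}.$$

This suffices because $s\ge nE_\alpha/121$.

Suppose next that $\alpha\ge e^{11}$. Apply Lemma 2.3 to each cluster with $\epsilon=D/9$ and $T=\lfloor\frac15\log(\alpha/2)\rfloor$. Then $T\ge\max\{2,\frac1{11}\log\alpha\}$, so $\phi(\epsilon T)\ge E_\alpha/99^2$. Two centers from one cluster cannot share a label. If $Z'$ is the number of unlabeled sequences, it follows that

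$$\hat K\le Ke^{5T}+Z'\le\alpha K/2+Z'.$$

Markov's inequality and $e^{3T}\le\alpha$ give

$$P(\hat K>\alpha K)\le\frac{2M}{\alpha K}\exp\Big(3T-\frac{n\phi(\epsilon T)}{40}\Big)\le\frac{2M}K\exp\Big(-\frac{nE_\alpha}{40\cdot99^2}\Big).$$

*Underestimation.* Since $\hat K\ge1$, we may assume that $K>\alpha$. Fix one sequence from each cluster, and let $Y\sim\mathrm{Bin}(K,\gamma)$ count the accurate ones among them. By (1), these accurate sequences are more than $2D/3$ apart, so no center is within $D/3$ of two of them. Hence $\hat K\ge Y$.

If $s\ge75$, then

$$P(Y<K/2)\le2^K\big(2e^{-s/18}\big)^{K/2}\le e^{-sK/72}.$$

This suffices because $nE_\alpha\le s\log^2\alpha\le sK$.

If $s<75$, the claim is trivial unless $cnE_\alpha>\log\alpha$. In that case

$$nD>\frac1c,\qquad\frac1s<c\log\alpha,\qquad\log\alpha>\frac1{75c}.$$

For small $c$ we thus have $nD/6\ge8$ and $\alpha\ge4$, and Lemma 2.2 gives

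$$\gamma\ge\exp(-111C_0/s)\ge\alpha^{-1/2}.$$

Therefore $K/\alpha\le K\gamma/2$. By the Chernoff bound,

$$P(Y<K/\alpha)\le e^{-K\gamma/8}\le e^{-\sqrt\alpha/8}.$$

This suffices because $nE_\alpha\le75\log^2\alpha\le200\sqrt\alpha$. $\square$

## 4. LOWER BOUND ON THE SAMPLE SIZE

The lower bound hides about $\alpha^2$ small clusters, taken from Lemma 2.4, among the fluctuations of each of $K_0$ large clusters. When $K_0$ is large, an estimator could pool weak evidence across the large clusters. To prevent this, small clusters are planted under both hypotheses, with frequencies whose moments are matched by Lemma 2.5.

**Theorem 4.1.** *There is an absolute constant $R_0$ with the following property. Let $K_0\ge1$ be an integer, put $R=M/K_0$, and assume*

$$D\le\tfrac12,\qquad R\ge\max\{R_0,(\log M)^8\},\qquad2\le\alpha\le R^{1/30}. \tag{7}$$

*If $nE_\alpha\le(\log R)/40000$, then every estimator has $P_\alpha\ge0.45$ on some configuration that satisfies (1) and has $K\ge K_0$.*

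*Proof.* Set

$$N=\lceil5\alpha^2\rceil,\quad g=\Big\lfloor\frac{R-1}N\Big\rfloor,\quad r=\lceil2\log M\rceil,\quad\eta=\frac1{350N},\quad\lambda=\frac{5r^2}\eta.$$

Take $q_1,\dots,q_N$ from Lemma 2.4, and let $W=\max_j(\int q_j^2)^n\ge1$. Since $N\le6\alpha^2\le\alpha^5$, we have $\log W\le5000\,nE_\alpha$, and so $W\le R^{1/8}$.

For large $R_0$, (7) gives $N\le6R^{1/15}$, $r\le3R^{1/8}$ and $g\ge R/(2N)$. Thus $W\lambda^2/g$ is at most an absolute constant times $R^{1/8+1/5+1/2-1}=R^{-7/40}$. We choose $R_0$ so large that

$$W\lambda^2/g\le e^{-2}. \tag{8}$$

In particular, $\lambda\le g$.

*The two hypotheses.* Form $K_0$ blocks of $1+Ng\le R$ sequences each. Block $k$ uses the translates of $q_0,\dots,q_N$ to $(k-1,k]$. Distributions from different blocks are at KS distance one, so (1) always holds. The first sequence of each block is assigned that block's copy of $q_0$, which ensures $K\ge K_0$. The rest of the block is divided into $N$ groups of size $g$. Any sequences outside the blocks are assigned the copy of $q_0$ in block 1.

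Under hypothesis $H_b$, $b\in\{0,1\}$, all groups are treated independently as follows. For the $j$-th group of a block, draw a copy of $V_b$ from Lemma 2.5, and put

$$\theta_b=\frac{5V_b}{\eta g}\in[0,\lambda/g].$$

Each sequence of the group is then independently assigned the block's copy of $q_j$ with probability $\theta_b$, and its copy of $q_0$ otherwise.

*The numbers of clusters differ.* The number $K-K_0$ equals the number of groups in which $q_j$ is used. Under $H_0$, its mean is at most $7\eta NK_0=K_0/50$. Under $H_1$, we have $\theta_1\ge5/g$, so each group fails to use $q_j$ with probability at most $e^{-5}$. Since $NK_0/2>2\alpha^2K_0$ and $2e^{-5}<1/50$, Markov's inequality gives

$$P_{H_0}(K>2K_0)\le\tfrac1{50},\qquad P_{H_1}(K\le2\alpha^2K_0)\le\tfrac1{50}. \tag{9}$$

*The data are nearly indistinguishable.* Consider the $j$-th group of a block, translated back to $(0,1]$. For $\mathbf x=(x_1,\dots,x_n)$, let $f(\mathbf x)=\prod_{t=1}^nq_j(x_t)-1$. Under the uniform measure, $f$ has mean zero and second moment at most $W$. The density of the data in the group under $H_b$ is

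$$\Lambda_b=\mathbb E\prod_{i=1}^g\big(1+\theta_bf(\mathbf x_i)\big)=\sum_{U\subseteq\{1,\dots,g\}}\mathbb E\big[\theta_b^{|U|}\big]\prod_{i\in U}f(\mathbf x_i),$$

where the expectation is over $\theta_b$. The products indexed by different sets $U$ are orthogonal, and the terms with $|U|\le r$ do not depend on $b$. By (8),

$$\|\Lambda_1-\Lambda_0\|_2^2\le\sum_{l>r}\binom glW^l\Big(\frac\lambda g\Big)^{2l}\le\sum_{l>r}e^{-2l}\le e^{-2r}\le M^{-4}.$$

The total variation distance for one group is therefore at most $M^{-2}$. There are at most $M$ independent groups, and the remaining sequences have the same law under both hypotheses. The total variation distance for the entire data set is thus at most $1/M$.

Now suppose that an estimator $\tilde K$ has $P_\alpha\le\delta$ on every configuration with $K\ge K_0$. Decide $H_1$ if and only if $\tilde K>2\alpha K_0$. By (9), each error probability of this test is at most $\delta+1/50$. Their sum is at least $1-1/M$. Hence $\delta\ge0.48-1/(2M)>0.45$, as $M\ge R_0$. $\square$

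**Corollary 4.2.** *There are absolute constants $c_1,c_2>0$ such that, under (7),*

$$c_1\frac{\log R}{E_\alpha}\le n^*(M,K_0,D,\alpha)\le c_2\frac{\log R}{E_\alpha}.$$

*Algorithm 1 attains the upper bound for all such $K_0$ and $\alpha$.*

*Proof.* The lower bound is Theorem 4.1. For $K\ge K_0$, Theorem 3.1 gives $P_\alpha\le3Re^{-cnE_\alpha}$, which is at most $1/3$ once $n\ge\log(9R)/(cE_\alpha)$. Rounding $n$ up affects only the constant, since $\log R/E_\alpha\ge1$. $\square$

The formula in the abstract follows because $1/\phi(u)=\max\{u^{-2},u^{-1}\}$.

## 5. COMPARISON WITH EXACT CLUSTERING

A length of order $D^{-2}\log M$ suffices for exact clustering [1]. This order is also necessary for $D\le1/2$ and each $2\le K\le M/2$, even if $K$ is known. The argument is standard (compare [6]), and we include it for completeness.

Take $q_1$ from Lemma 2.4 with $N=2$. Assign one sequence each to $q_0$, to $q_1$, and to $K-2$ further disjoint translates of $q_0$. Assign every other sequence to $q_0$ or $q_1$ by an independent fair coin. A correct partition reveals all of the at least $M/2$ coins.

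If $n\le(\log M)/(200D^2)$, the likelihood ratio $L$ of $q_1$ to $q_0$ for one sequence satisfies $W=\mathbb E_{q_0}L^2\le\sqrt M$. The Bayes error for one coin is

$$\tfrac12\,\mathbb E_{q_0}\min\{1,L\}\ge\frac{\mathbb E_{q_0}\big[L\,1\{L\le2W\}\big]}{4W}\ge\frac1{8W}.$$

Every algorithm therefore succeeds with probability at most $\exp(-\sqrt M/16)$.

Table 1 compares this benchmark with three cases of Corollary 4.2. The last row shows that, when $\log M\ge1/D$, a length of order $1/D$ is necessary and sufficient for the factor $M^{1/30}$. This is the square root of the length at which a typical sequence comes within $D$ of its own distribution.

**Table 1:** Order of the necessary and sufficient length, for $D\le1/2$ and large $M$

| Task | Length $n$ |
|---|---|
| Exact clustering, $2\le K\le M/2$ | $D^{-2}\log M$ |
| Counting within a factor $2$, $K_0=1$ | $D^{-2}\log M$ |
| Counting within a factor $2$, $K_0=\lfloor M/(\log M)^8\rfloor$ | $D^{-2}\log\log M$ |
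| Counting within a factor $M^{1/30}$, $K_0=1$ | $D^{-1}+D^{-2}/\log M$ |

These results determine the order of the sample size. They do not determine its leading constant, or the best error exponent for fixed $M$. Some upper limit on $\alpha$ in (7) is necessary, because the constant estimate $\sqrt{MK_0}$ is always within a factor $\sqrt R$ of $K$. The power $1/30$ has not been optimized. For $R<(\log M)^8$, Theorem 3.1 remains valid, but we have not proved a matching lower bound.

## 6. REFERENCES

[1] T. Wang, D. J. Bucci Jr., Y. Liang, B. Chen, and P. K. Varshney, "Exponentially consistent K-means clustering algorithm based on Kolmogrov-Smirnov test," in *Proc. IEEE ICASSP*, 2018.

[2] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, pp. 293–306, 1985.

[3] I. Katsavounidis, C.-C. J. Kuo, and Z. Zhang, "A new initialization technique for generalized Lloyd iteration," *IEEE Signal Process. Lett.*, vol. 1, pp. 144–146, 1994.

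[4] T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "K-medoids clustering of data sequences with composite distributions," *IEEE Trans. Signal Process.*, vol. 67, pp. 2093–2106, 2019.

[5] B. Singh, A. R. Rajagopalan, and S. Bhashyam, "Exponentially consistent nonparametric linkage-based clustering of data sequences," arXiv:2411.13922, 2024.

[6] R. K. Raman and L. R. Varshney, "Universal clustering via crowdsourcing," arXiv:1610.02276, 2016.

[7] G. Kumar, Y. Pote, and J. Scarlett, "A distribution testing approach to clustering distributions," arXiv:2512.08376, 2025.

[8] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, pp. 1390–1420, 1988.

[9] É. Gassiat and Z. Naulet, "Minimax estimation of the order of separated Gaussian location mixtures," arXiv:2612.04129, 2026.

[10] N. Tsikouras, C. Caramanis, and C. Tzamos, "MaxSketch: Robust distinct counting in streams via random projections," arXiv:2605.15571, 2026.

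[11] P. Massart, "The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.

[12] A. A. Mogul'skii, "On the law of the iterated logarithm in Chung's form for functional spaces," *Theory Probab. Appl.*, vol. 24, pp. 405–413, 1979.

[13] M. Š. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sb.*, vol. 2, pp. 295–317, 1967.

[14] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, "Tree approximation and optimal encoding," *Appl. Comput. Harmon. Anal.*, vol. 11, pp. 192–226, 2001.

[15] J. Kuelbs and W. V. Li, "Metric entropy and the small ball problem for Gaussian measures," *J. Funct. Anal.*, vol. 116, pp. 133–157, 1993.

[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, no. 2, pp. 3–86, 1959.

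[17] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, vol. 39, pp. 813–842, 2009.

[18] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, pp. 857–883, 2019.
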